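# The Exact Width at Which Interpretability Queries Become Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

FOIL is a first-order language for querying Boolean classifiers. Its evaluation problem is known to be hard for every level of the polynomial hierarchy over decision trees, and tractable over complete ordered binary decision diagrams (OBDDs) of constant width. We close the gap between these results. For all $k,m,j\ge1$, we give a sentence with $k+j+1$ quantifier blocks, and $m$ calls to the model in the last block, that is $\Sigma_k^p$-hard at width $(\log^{(j)}n)^{1/m}$. Here $n$ is the dimension and $\log^{(j)}$ is the $j$-fold logarithm. Hardness holds even for monotone ordered decision trees. The width and the number of blocks are optimal, unless an alternation can be removed from $\Sigma_k^p$ in subexponential time. Under the Exponential Time Hypothesis, we also determine the widths at which each of these fragments can be evaluated in polynomial time. For the whole logic we obtain a dichotomy: below all iterated logarithms every query is tractable, and above any one of them there are hard queries for every level of the hierarchy.

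## 1 Introduction

**Context.** Arenas, Báez, Barceló, Pérez and Subercaseaux [1] introduced FOIL as a declarative language for questions about a classifier, such as whether a partial instance is a sufficient reason for a decision. Their main theorem gives a fixed query that is NP-hard over decision trees and OBDDs. It was later shown that, for every $k$, some query is $\Sigma_k^p$-hard over decision trees [2, 3]. To our knowledge, this is the strongest previous lower bound for these models.

These theorems place no bound on the *width* of the model, that is, on the number of states needed to process the features one at a time. At the other extreme, every fixed query is tractable over complete OBDDs of constant width [1, Theorem 3]. We ask where between these extremes hardness begins, and how the answer depends on the query.

**Our proposal.** We classify a prenex query by two numbers: the number $q$ of its quantifier blocks, and the number $m$ of variables in its last block on which it calls the model. These two numbers determine the critical width of the resulting fragment.

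**Theoretical contributions.**

***Hardness on narrow models.*** Sentences with $k+j+1$ blocks are $\Sigma_k^p$-hard as soon as the width $w$ satisfies $w^m=\Omega(\log^{(j)}n)$ (Theorem 1). This contains the main theorem of [1] and the hardness theorem for FOIL in [2, 3]. The hard models are monotone and have only $O(n^3)$ positive instances. If $w^m=o(\log^{(j)}n)$ with $j\ge1$, then one alternation can be removed in subexponential time (Theorem 2).

***The frontier of tractability.*** Assume the Exponential Time Hypothesis (ETH) and a mild regularity condition on $w$. Then the fragment with $q\ge3$ blocks is tractable if and only if $w^m=o(\log^{(q-1)}n)$. For $q=2$ the condition is $w^m=O(\log n)$ (Theorem 3). In particular, the tractability theorem of [1] extends from constant width to widths such as $\log^*n$, and it extends to no iterated logarithm unless $\mathrm P=\mathrm{NP}$.

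**Techniques and earlier work.** Trade-offs between alternation and towers of exponentials are known for monadic second-order logic [9] and for quantified Boolean formulas of small pathwidth [4, 8, 12]. The first step of our reduction, Lemma 2, is a version of the pointer construction of Fichte, Hecher and Pfandler [8]. We claim no novelty for it, and prove it only in the form that we need. Our algorithms refine the subset construction of Capelli and Mengel [7], which is also used in [1].

The new part is an encoding in which $m$ calls to one model of width $w$ compare addresses from a range of size about $w^m$. It uses a single additional quantifier block and no free variables. It draws on two classical ideas: sharing a test among several small automata [11], and slice functions [5].

## 2 The Logic and Its Fragments

**Background.** A *model* of dimension $n$ is a function $\mathcal M:\{0,1\}^n\to\{0,1\}$. Elements of $\{0,1\}^n$ are *instances*, and elements of $\{0,1,\bot\}^n$ are *partial instances*. We write $\mathbf e\subseteq\mathbf e'$ if $\mathbf e'$ agrees with $\mathbf e$ wherever $\mathbf e$ is not $\bot$. For a set $A$ of features, $\mathbf 0_A$ has value $0$ on $A$ and $\bot$ elsewhere.

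Let $[t]=\{1,\dots,t\}$. Put $\log^{(0)}t=\exp^{(0)}t=t$, and
$$\log^{(j+1)}t=\max\{1,\log_2\log^{(j)}t\},\qquad \exp^{(j+1)}t=2^{\exp^{(j)}t}.$$
ETH [10] states that, for some $\eta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\eta N})$.

**Models.** We use the standard definitions of decision trees and OBDDs, as in [1]. An OBDD is given with its order, and an *ordered decision tree* is an OBDD whose graph is a tree. An OBDD is *complete* if every root-to-leaf path tests all features. Its *width* is then the largest number of nodes that test the same feature.

For an arbitrary OBDD $\mathcal M$, the *complete width* $\mathrm{cw}(\mathcal M)$ is the maximum, over $0\le i<n$, of the number of different functions obtained by fixing the first $i$ features. This is the least width of an equivalent complete OBDD with the same order. Such a diagram can be computed in polynomial time, by inserting dummy tests and merging equivalent nodes level by level [6].

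For a function $w:\mathbb N\to[1,\infty)$, we let $\mathcal C[w]$ stand for any of the following classes, where $n$ is the dimension:

- OBDDs of complete width at most $w(n)$;
- complete OBDDs of width at most $w(n)$;
- ordered decision trees of complete width at most $w(n)$ that compute a monotone function.

Every result about $\mathcal C[w]$ holds for all three classes.

**The logic FOIL.** FOIL is first-order logic with equality over the vocabulary $\{\mathrm{Pos},\subseteq\}$. Variables range over the partial instances of the dimension of $\mathcal M$, and $\mathrm{Pos}(x)$ holds when $x$ is an instance with $\mathcal M(x)=1$. We abbreviate $x\subseteq y\wedge x\ne y$ by $x\subset y$. For $q,m\ge1$, the fragment $\mathrm{FOIL}_{q,m}$ consists of the formulas
$$\exists\bar x_1\,\forall\bar x_2\cdots Q\bar x_q\ \theta$$
in which the blocks alternate, $\theta$ is quantifier-free, and at most $m$ variables of $\bar x_q$ occur as arguments of $\mathrm{Pos}$. Every FOIL formula is equivalent to a formula in one of these fragments.

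**Evaluation problem.** Fix a formula $\varphi$ and a class $\mathcal C$. The problem $\mathrm{Eval}(\varphi,\mathcal C)$ receives a model $\mathcal M\in\mathcal C$ and values for the free variables of $\varphi$, and asks whether $\varphi$ holds. The dimension is written in unary, so $n\le|\mathcal M|$. Hardness refers to polynomial-time many-one reductions.

## 3 Limits to Efficient Evaluation on Narrow Models

Our main result says that each additional quantifier block allows one more logarithm in the width.

**Theorem 1.** *Let $k,m\ge1$, $j\ge0$ and $\varepsilon>0$. There is a sentence $\varphi\in\mathrm{FOIL}_{k+j+1,m}$ such that $\mathrm{Eval}(\varphi,\mathcal C[w])$ is $\Sigma_k^p$-hard for every $w$ that satisfies, for all large $n$,*
$$w(n)^m\ge\varepsilon\log^{(j)}n\quad(\text{if }j\ge1),\qquad\qquad w(n)\ge n^\varepsilon\quad(\text{if }j=0).$$

We describe the hard models here and give all proofs in the appendix. Let $H$ be a 3-uniform hypergraph on an ordered set of $n$ features. Define
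$$\mathcal M_H(\mathbf e)=1\iff \{i:\mathbf e[i]=0\}\text{ has at most two elements or is an edge of }H.$$
This function is monotone. Reading the features in order and stopping at the fourth zero gives an ordered decision tree for it with $O(n^4)$ nodes. It has $O(n^3)$ positive instances, so our lower bounds also hold when the model is given as a list of its positive instances.

A *$k$-QBF* is a closed quantified Boolean formula
$$\exists X_1\,\neg\exists X_2\,\neg\cdots\neg\exists X_k\ F,$$
where $F$ is a nonempty list of nonempty clauses, read as a conjunction, and no clause mentions a variable twice. Deciding the truth of $k$-QBFs is $\Sigma_k^p$-complete [13, 14]. All our lower bounds follow from one reduction.

**Proposition 1.** *Let $k,m\ge1$, $j\ge0$ and $\delta>0$. There are a sentence $\varphi\in\mathrm{FOIL}_{k+j+1,m}$, a constant $\kappa$ and a polynomial $p$ with $p(t)\ge t$ that have the following property. Given a $k$-QBF $\Phi$ with at most $N$ variables and an integer $n\ge p(|\Phi|)$, one can compute in time polynomial in $n$ a 3-uniform hypergraph $H$ on $n$ ordered features such that*
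$$\mathcal M_H\models\varphi\iff\Phi\text{ is true},\qquad\qquad \mathrm{cw}(\mathcal M_H)\le(\delta\log^{(j)}N)^{1/m}+\kappa.$$

The features of $\mathcal M_H$ include one copy of each propositional variable for each position of $F$ at which its value must be remembered. The query has to recognize consecutive copies of the same variable. We give every variable an address and split the address into digits. Each call to the model compares one digit, so the model needs to remember only that digit. The subsumption relation ensures that all $m$ calls concern the same two copies.

The next result shows that Theorem 1 is tight.

**Theorem 2.** *Let $k,m\ge1$, $j\ge0$ and $\varphi\in\mathrm{FOIL}_{k+j+1,m}$. Suppose that $w(n)^m=o(\log^{(j)}n)$ if $j\ge1$, and that $w(n)=n^{o(1)}$ if $j=0$. Then $\mathrm{Eval}(\varphi,\mathcal C[w])$ can be decided with $k-1$ alternating blocks of $O(n)$ guessed bits, starting existentially, followed by a deterministic computation of length $|\mathcal M|^{O(1)}2^{n^{o(1)}}$.*

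If such a problem were $\Sigma_k^p$-hard, then every problem in $\Sigma_k^p$ could be solved with $k-1$ alternating blocks in time $2^{N^{o(1)}}$ on inputs of length $N$. For $k=1$ this contradicts ETH. Barring such a collapse, none of the parameters of Theorem 1 can be improved for $j\ge1$:

- The width cannot be lowered by a factor that tends to infinity.
- At $w^m=\Theta(\log^{(j)}n)$ with $m\ge2$, fewer calls do not suffice, since $w^{m-1}=o(\log^{(j)}n)$.
- At $w^m=\Theta(\log^{(j)}n)$, fewer blocks do not suffice for any number of calls, by Theorem 2 with $j-1$ in place of $j$.

For $j\le1$ we also obtain completeness.

**Corollary 1.** *Let $k,m\ge1$. In each of the following cases, evaluation is in $\Sigma_k^p$ for every query and is $\Sigma_k^p$-complete for some sentence:*

*(a) $\mathrm{FOIL}_{k+1,m}$ over all decision trees, or over all OBDDs;*

*(b) $\mathrm{FOIL}_{k+2,m}$ over $\mathcal C[w]$, where $w(n)^m=\Theta(\log n)$.*

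## 4 Tractable Restrictions

### 4.1 The frontier for each fragment

Our upper bounds come from the following algorithm.

**Proposition 2.** *Let $\varphi\in\mathrm{FOIL}_{q,m}$ and $h\in[q]$, and let $\varphi_h$ be obtained from $\varphi$ by deleting all but the last $h$ quantifier blocks. There is a constant $c$ such that $\varphi_h$ can be evaluated over any OBDD $\mathcal M$ in time polynomial in*
$$|\mathcal M|+\exp^{(h-1)}\big(c\cdot\mathrm{cw}(\mathcal M)^m\big).$$

Under ETH, a fragment is tractable only when this bound is polynomial.

**Theorem 3.** *Let $q\ge2$ and $m\ge1$, and suppose that $L=\lim_{n\to\infty}w(n)^m/\log^{(q-1)}n$ exists in $[0,\infty]$. Under ETH, the following are equivalent:*

*(a) $\mathrm{Eval}(\varphi,\mathcal C[w])$ can be solved in polynomial time for every $\varphi\in\mathrm{FOIL}_{q,m}$;*

*(b) either $q=2$ and $L<\infty$, or $q\ge3$ and $L=0$.*

*The implication from (b) to (a) is unconditional.*

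For example, take $m=1$ and width $\log\log n$. All queries with two blocks are tractable. Under ETH, some sentence with three blocks is neither tractable nor NP-hard. For every $k\ge1$, some sentence with $k+3$ blocks is $\Sigma_k^p$-hard.

### 4.2 The frontier for the whole logic

**Corollary 2.** *(a) If $w(n)=O(\log^{(j)}n)$ for every $j$, then every FOIL query can be evaluated in polynomial time over $\mathcal C[w]$.*

*(b) If $w(n)\ge\log^{(j)}n$ for some $j$ and all large $n$, then for every $k\ge1$ some FOIL sentence is $\Sigma_k^p$-hard over $\mathcal C[w]$.*

Neither part uses a complexity assumption. Exactly one of the two hypotheses holds whenever every ratio $w(n)/\log^{(j)}n$ has a limit in $[0,\infty]$.

## 5 Final Remarks and Future Work

Constant width is close to the most generous width restriction that makes all of FOIL tractable. Requiring the model to be a monotone decision tree does not move the frontier. Restricting the query does move it: one alternation and one call in the last block allow logarithmic width.

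Our results classify fragments, and an individual query may be much easier than its fragment. It would be useful to compute the critical width of a given query. For $j\ge2$, it also remains open to find a complexity class for which evaluation at the critical width is complete.

# Appendix

**Organization.** Section A proves Proposition 1, and Section B derives Theorem 1 from it. Section C contains the upper bounds. Section D combines both directions to prove Theorem 3 and Corollary 2.

## A Proof of Proposition 1

We first reduce the number of propositional variables that must be remembered at any one time. We then build the hypergraph and a query with free variables, remove the free variables, and bound the width.

### A.1 Cells and addresses

Let $\Psi$ be an $\ell$-QBF with blocks $X_1,\dots,X_\ell$ and clause list $C_1,\dots,C_s$. We discard variables that occur in no clause, and we allow empty blocks.

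The *span* of a variable is the interval from the index of its first clause to the index of its last clause. A *cell* is a pair $(i,x)$ with $i$ in the span of $x$. *Column* $i$ consists of the cells with first component $i$. The *load* $\lambda$ of $\Psi$ is the largest size of a column.

We give each variable an *address* in $\{0,\dots,2\lambda-1\}$, so that distinct variables with cells in the same column or in consecutive columns have distinct addresses. This can be done greedily, in order of first occurrence. Indeed, if $x$ starts in column $i$, then every earlier variable that conflicts with $x$ has a cell in column $i-1$ or $i$, and there are at most $2\lambda-1$ such variables.

A cell inherits the address of its variable. Thus two cells in consecutive columns have the same address exactly when they belong to the same variable.

For $h<\ell$, let $D_h$ consist of the first cell of each variable of $X_h$. Let $D_\ell$ consist of all remaining cells. A truth assignment to the cells has an *error* if one of the following holds:

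- **(E1)** some clause $C_i$ is false under the values in column $i$;
- **(E2)** two cells in consecutive columns have the same address and different values.

**Lemma 1.** *$\Psi$ is true if and only if $\exists D_1\neg\exists D_2\neg\cdots\neg\exists D_\ell\,(\text{there is no error})$.*

*Proof.* For $h<\ell$, assignments to $D_h$ correspond to assignments to $X_h$. Fix these. An extension to $D_\ell$ avoids (E2) exactly when all cells of each variable have the same value. Such extensions correspond to assignments to $X_\ell$, and they avoid (E1) exactly when all clauses are satisfied. ∎

### A.2 Reducing the load

The next lemma follows the pointer technique of [8].

**Lemma 2.** *An $\ell$-QBF of load $\lambda$ can be transformed in polynomial time into an $(\ell+1)$-QBF with the same truth value and load at most $\log_2\lambda+8$.*

*Proof.* Regard the cells as propositional variables. We construct a clause list $F'$ over the cells and a set $Z$ of new variables, such that $\exists Z\,F'$ holds exactly when there is an error. By Lemma 1, the formula $\exists D_1\neg\cdots\neg\exists D_\ell\neg\exists Z\,F'$ then has the required truth value.

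The set $Z$ contains variables $g_0,\dots,g_s$, two bits $f$ and $v$, and a tuple $\pi$ of $\lceil\log_2(2\lambda)\rceil$ bits. Write $\mathrm{sel}_i$ for $\neg g_{i-1}\wedge g_i$, and $[\pi=\alpha]$ for the conjunction of literals saying that $\pi$ encodes $\alpha$. The list $F'$ contains the unit clauses $\neg g_0$ and $g_s$, and the following constraints for each $i\in[s]$.

1. For each literal $\Lambda$ of $C_i$, read on its cell in column $i$: $\ \mathrm{sel}_i\wedge\neg f\to\neg\Lambda$.
2. For each value $\alpha$ of $\pi$ that is not the address of a variable with cells in both columns $i$ and $i+1$: $\ \neg(\mathrm{sel}_i\wedge f\wedge[\pi=\alpha])$.
3. For each variable $x$ with cells in both these columns, where $\alpha$ is the address of $x$:
$$\mathrm{sel}_i\wedge f\wedge[\pi=\alpha]\to\big((i,x)\leftrightarrow v\big),\qquad \mathrm{sel}_i\wedge f\wedge[\pi=\alpha]\to\big((i+1,x)\leftrightarrow\neg v\big).$$

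Each constraint consists of one or two clauses, and each clause mentions at most one cell.

Suppose that $F'$ is satisfied. The unit clauses force $\mathrm{sel}_i$ for some $i$. If $f=0$, the first family gives (E1). If $f=1$, the second and third families give (E2).

Conversely, suppose there is an error in column $i$, or between columns $i$ and $i+1$. Set $g_h=1$ exactly for $h\ge i$, so that only $\mathrm{sel}_i$ holds. For (E1), set $f=0$. For (E2), set $f=1$, let $\pi$ encode the common address, and let $v$ be the value of the cell in column $i$. This satisfies $F'$.

It remains to order the clauses. We list them in groups $1,\dots,s$. Group $i$ starts with the clauses of the second family for $i$. It continues, for each cell of column $i$ in turn, with all clauses that mention that cell. We put $\neg g_0$ at the start of group $1$ and $g_s$ at the end of group $s$.

In this order the cells have pairwise disjoint spans, and $g_h$ occurs only in groups $h$, $h+1$ and $h+2$. So each position lies in the spans of at most one cell and three variables $g_h$, besides $f$, $v$ and the bits of $\pi$. The load is at most $\lceil\log_2(2\lambda)\rceil+6\le\log_2\lambda+8$. ∎

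Now let $\Phi$ be the input of Proposition 1. Its load is at most $N$. Apply Lemma 2 a total of $j$ times, and put $\ell=k+j$.

Next, make every clause mention exactly three variables, using fresh variables in the last block. Replace a long clause $\Lambda_1\vee\dots\vee\Lambda_t$ by the consecutive clauses
$$(\Lambda_1\vee\Lambda_2\vee r_1),\ (\neg r_1\vee\Lambda_3\vee r_2),\ \dots,\ (\neg r_{t-3}\vee\Lambda_{t-1}\vee\Lambda_t).$$
Replace a short clause $C$ by $(C\vee r),(C\vee\neg r)$, and repeat once if necessary. These steps increase the load by at most two.

We have obtained in polynomial time an $\ell$-QBF $\Psi$ with the truth value of $\Phi$, three variables per clause, and load
$$\lambda\le c_j\log^{(j)}N,$$
where $c_j$ depends only on $j$. From now on, cells, columns, addresses and the sets $D_h$ refer to $\Psi$.

### A.3 The hypergraph

Fix an integer $R\ge2c_j(2m)^m/\delta$, which does not depend on the input, and let $d=\lceil(2\lambda/R)^{1/m}\rceil$. Then
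$$Rd^m\ge2\lambda\qquad\text{and}\qquad 2md\le(\delta\log^{(j)}N)^{1/m}+2m.\tag{1}$$
Encode the addresses injectively as tuples $(\alpha_0,\alpha_1,\dots,\alpha_m)\in[R]\times[d]^m$, and call $\alpha_t$ *digit $t$*.

Let $V$ consist of $m$ *selectors* $\mu_1,\dots,\mu_m$, the cells, and some padding features. We call the following subsets of $V$ *colors*:

- $\{\mu_t\}$ for $t\in[m]$, and $D_h$ for $h\in[\ell]$;
- $S_a$ for $a\in[3]$, which contains, for each $i$, the cell of column $i$ that carries the $a$-th literal of $C_i$;
- $S^-$, which contains the cells of $S_1\cup S_2\cup S_3$ whose literal is negative;
- $E_r$ and $O_r$ for $r\in[R]$, which contain the cells with digit $0$ equal to $r$ in even and odd columns, respectively;
- the complements in $V$ of all the preceding sets.

List the colors as $P_1,\dots,P_\rho$, and let $a^*$ be the index assigned to the complement of $P_a$. The number $\rho\ge2$ and the indexing depend only on $\ell$, $m$ and $R$.

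We add pairwise disjoint sets $K_0,\dots,K_\rho$ of new features, called *tags*, with $|K_a|=a+4$. The order of the features is: tags, selectors, cells column by column, padding. The number of features other than padding is at most $p(|\Phi|)$ for a suitable polynomial $p$, and we choose the padding so that the total is $n$.

The hypergraph $H$ has four kinds of edges.

- **Clause edges:** for each $i$, the three cells of column $i$ whose variables occur in $C_i$.
- **Digit edges:** $\{\mu_t,c,c'\}$, where $t\in[m]$ and $c,c'$ are cells in consecutive columns that agree on digit $t$.
- **Tag edges:** all triples contained in a single set $K_a$.
- **Color edges:** $\{\xi,\xi',c\}$, where $\xi\in K_0$, $\xi'\in K_a$ and $c\in P_a$ for some $a\in[\rho]$.

The following observation is immediate from the definition of $\mathcal M_H$.

> **(∗)** Let $A_1,A_2,A_3$ be nonempty, pairwise disjoint sets of features. Some positive instance subsumes $\mathbf 0_{A_1}$, $\mathbf 0_{A_2}$ and $\mathbf 0_{A_3}$ if and only if the three sets are singletons whose union is an edge.

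### A.4 A query with free variables

We use a free variable $b$, with intended value $\bot^n$, and a free variable $x_P$ for each color $P$ in the list, with intended value $\mathbf 0_P$. Define
$$\mathrm{In}_P(z)=b\subset z\wedge z\subseteq x_P,\qquad\qquad \mathrm{True}(z)=\bigvee_{h\in[\ell]}z\subseteq u_h.$$
The two kinds of errors are described by
$$\mathrm{Err}_1=\mathrm{Pos}(y_1)\wedge\bigwedge_{a\in[3]}\Big(\mathrm{In}_{S_a}(z_a)\wedge z_a\subseteq y_1\wedge\big(\mathrm{True}(z_a)\leftrightarrow z_a\subseteq x_{S^-}\big)\Big)$$
and
$$\begin{aligned}\mathrm{Err}_2={}&\Big(\bigvee_{r\in[R]}\big(\mathrm{In}_{E_r}(z_1)\wedge\mathrm{In}_{O_r}(z_2)\big)\Big)\wedge\neg\big(\mathrm{True}(z_1)\leftrightarrow\mathrm{True}(z_2)\big)\\&\wedge\bigwedge_{t\in[m]}\big(\mathrm{Pos}(y_t)\wedge x_{\{\mu_t\}}\subseteq y_t\wedge z_1\subseteq y_t\wedge z_2\subseteq y_t\big).\end{aligned}$$
Finally, let
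$$\gamma_{\ell+1}=\exists y_1\cdots\exists y_m\,\exists z_1\exists z_2\exists z_3\,(\mathrm{Err}_1\vee\mathrm{Err}_2),$$
$$\gamma_h=\exists u_h\,(u_h\subseteq x_{D_h}\wedge\neg\gamma_{h+1})\qquad(h\in[\ell]).$$

**Lemma 3.** *Under the intended values of its free variables, $\gamma_1$ holds in $\mathcal M_H$ if and only if $\Psi$ is true.*

*Proof.* The guard on $u_h$ says that $u_h=\mathbf 0_{A_h}$ for some $A_h\subseteq D_h$. Read $A_h$ as the set of true cells of $D_h$. Then $\mathrm{True}(\mathbf 0_{\{c\}})$ is the value of the cell $c$. By Lemma 1, it suffices to show that $\gamma_{\ell+1}$ holds exactly when this assignment has an error. Note that $\mathrm{In}_P(z)$ says that $z=\mathbf 0_A$ for a nonempty $A\subseteq P$.

Suppose that $\mathrm{Err}_1$ holds. The sets $S_1,S_2,S_3$ are disjoint, so by (∗) the variables $z_1,z_2,z_3$ name three single cells that form an edge. This must be the clause edge of some $C_i$. The equivalences say that all three literals of $C_i$ are false, which is (E1). Conversely, the cells of a falsified clause satisfy $\mathrm{Err}_1$, with $y_1$ the instance whose zeros are these cells.

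Suppose that $\mathrm{Err}_2$ holds. The sets $E_r$, $O_r$ and $\{\mu_t\}$ are disjoint. By (∗), the variables $z_1,z_2$ name single cells $c,c'$, and $\{\mu_t,c,c'\}$ is an edge for every $t\in[m]$. Hence $c$ and $c'$ lie in consecutive columns and agree on digits $1,\dots,m$. Both have digit $0$ equal to $r$, so they have the same address. Their values differ, which is (E2).

Conversely, given two cells as in (E2), let $z_1$ name the one in the even column and $z_2$ the other. Let $y_t$ be the instance whose zeros are $\mu_t$ and these two cells. Then $\mathrm{Err}_2$ holds. ∎

### A.5 Removing the free variables

A *clique* is a set of features all of whose triples are edges.

**Lemma 4.** *Every clique with at least four elements is contained in a single set $K_a$.*

*Proof.* Any two elements of such a clique lie in a four-element subclique, so it is enough to treat cliques of size four. We distinguish cases by the number of tags in the clique.

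With four tags, every triple is a tag edge, and the claim follows. With exactly three tags, these tags lie in one set $K_a$. Two of them and the fourth feature would have to form a color edge, but the tags of a color edge lie in different sets. With one or two tags, some triple contains exactly one tag, and no edge does.

Suppose there are no tags. Then only clause edges and digit edges are involved, and no such edge contains two selectors or a padding feature. One selector and three cells would require three pairwise consecutive columns. Four cells would require two distinct clause edges that intersect. Both are impossible. ∎

**Lemma 5.** *There is a formula $\mathrm{Def}(b,x_{P_1},\dots,x_{P_\rho})$ with prefix $\exists^*\forall^*$, depending only on the indexing of the colors, that holds in $\mathcal M_H$ exactly for the intended values. Only one of its universally quantified variables occurs under $\mathrm{Pos}$.*

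*Proof.* We existentially quantify variables $o$ and $v$, and variables $\tau_{a,i}$ for $0\le a\le\rho$ and $i\in[a+4]$. We then impose five groups of conditions.

*(i)* Require $\forall z\,(b\subseteq z)$ and $\forall z\,(o\subseteq z\to z=o)$. These say that $b=\bot^n$ and that $o$ is an instance.

*(ii)* Require
$$\forall y\,\forall z_1\cdots\forall z_4\ \neg\big(\mathrm{Pos}(y)\wedge b\subset z_1\subset z_2\subset z_3\subset z_4\wedge z_4\subseteq o\wedge z_4\subseteq y\big).$$
This says that $o$ agrees with every positive instance on at most three features, which is true for $o=0^n$.

Conversely, let $I$ be the set of features on which $o$ is $1$. Since $1^n$ is positive, $|I|\le3$. Since $|K_\rho|\ge6$, some tag edge avoids $I$. The positive instance whose zeros form this edge agrees with $o$ on $3+|I|$ features. Thus $I=\emptyset$ and $o=0^n$.

*(iii)* Require that the variables $\tau_{a,i}$ are pairwise distinct, and that each satisfies $b\subset\tau_{a,i}\subseteq o$ and $\forall z\,\neg(b\subset z\subset\tau_{a,i})$. They then name distinct single features. For each $a$ and each three of the variables $\tau_{a,i}$, require that some positive instance subsumes all three. Each such instance is a new existential variable.

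By (∗), the variables with first index $a$ name a clique of size $a+4$, and these cliques are disjoint. By Lemma 4, the clique of size $\rho+4$ is $K_\rho$. By downward induction on $a$, the clique of size $a+4$ is $K_a$. Conversely, any enumeration of the sets $K_a$ satisfies these conditions.

*(iv)* Require that $v\subseteq o$, that $\neg(\tau_{a,i}\subseteq v)$ for all $a,i$, and that
$$\forall z\,\Big(\big(v\subseteq z\wedge\bigwedge_{a,i}\tau_{a,i}\subseteq z\big)\to o\subseteq z\Big).$$
The first two conditions say that $v=\mathbf 0_A$ for some $A\subseteq V$. The third says that $A$ and the tags together cover all features. So the conditions hold exactly when $v=\mathbf 0_V$.

*(v)* For each $a\in[\rho]$, require $x_{P_a}\subseteq v$ together with
$$\forall y\,\forall z\,\Big(\big(\mathrm{Pos}(y)\wedge\tau_{0,1}\subseteq y\wedge\tau_{a,1}\subseteq y\wedge z\subseteq y\wedge z\subseteq v\big)\to z\subseteq x_{P_a}\Big),$$
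$$\forall z\,\big((z\subseteq x_{P_a}\wedge z\subseteq x_{P_{a^*}})\to z=b\big).$$
Write $x_{P_a}=\mathbf 0_{A_a}$ with $A_a\subseteq V$. By (∗) and the definition of color edges, the first displayed condition says that $P_a\subseteq A_a$. The second says that $A_a\cap A_{a^*}=\emptyset$. Since $P_{a^*}=V\setminus P_a$, these conditions hold for all $a$ exactly when $A_a=P_a$ for all $a$.

Universal quantifiers distribute over conjunction. So all conditions can share one universal block, in which only $y$ occurs under $\mathrm{Pos}$. ∎

Define the sentence
$$\varphi=\exists b\,\exists x_{P_1}\cdots\exists x_{P_\rho}\,(\mathrm{Def}\wedge\gamma_1).$$
It depends only on $k$, $j$, $m$ and $\delta$. By Lemmas 3 and 5, $\mathcal M_H\models\varphi$ if and only if $\Phi$ is true.

The prenex form of $\gamma_1$ has $\ell+1$ alternating blocks, and its only $\mathrm{Pos}$ atoms are on the variables $y_1,\dots,y_m$ of the last block. Place $b$, the variables $x_{P_a}$ and the existential variables of $\mathrm{Def}$ in the first block. Place the universal variables of $\mathrm{Def}$ in the second block. If $\ell=1$, the second block is also the last one, and we identify $y$ with $y_1$. This is valid because universal quantifiers distribute over conjunction. In all cases the resulting sentence lies in $\mathrm{FOIL}_{k+j+1,m}$.

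### A.6 The width

**Lemma 6.** *We have $\mathrm{cw}(\mathcal M_H)\le2md+\kappa'$, where $\kappa'$ depends only on $\ell$, $m$ and $R$.*

*Proof.* Split the ordered features into a prefix $U$ and a nonempty suffix $W$. An assignment to $U$ is given by its set $A$ of zeros. Let
$$\mathrm{lk}(A)=\{B\subseteq W: A\cup B\text{ is an edge}\}.$$
The remaining function accepts a set $B\subseteq W$ of zeros exactly when $|A|+|B|\le2$ or $B\in\mathrm{lk}(A)$. It is therefore determined by $|A|$ and $\mathrm{lk}(A)$.

Call tags and selectors *special*. Their number depends only on $\ell$, $m$ and $R$, so sets $A$ of special features give a bounded number of functions. Sets with $|A|\ge3$ give at most two functions. Sets with $|A|\le2$ and $\mathrm{lk}(A)=\emptyset$ give at most three.

In the remaining case, $|A|\le2$, the set $A$ contains a feature that is not special, and there is some $B\in\mathrm{lk}(A)$. Special features come first, so they all lie in $U$. As $B$ is nonempty, the edge $A\cup B$ has at least two features that are not special. Hence it is a clause edge or a digit edge.

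At most one column meets both $U$ and $W$, so at most one clause edge does. This accounts for at most one set $A$.

Otherwise $A=\{\mu_t,c\}$ for a cell $c$. Then $\mathrm{lk}(A)$ consists of the singletons $\{c'\}$ such that $c'\in W$ lies in the column after that of $c$ and agrees with $c$ on digit $t$. If $W$ starts in column $i$, then $c$ lies in column $i-1$ or $i$, because $\mathrm{lk}(A)$ is nonempty. So $\mathrm{lk}(A)$ is determined by $t$, by one of two columns, and by one digit in $[d]$. This gives at most $2md$ functions. ∎

Lemma 6 and (1) give the width bound of Proposition 1, with $\kappa=\kappa'+2m$. The construction takes time polynomial in $n$, so the proposition is proved. ∎

## B Proof of Theorem 1

From $H$ we can compute in polynomial time both the ordered decision tree for $\mathcal M_H$ and a complete OBDD of width $\mathrm{cw}(\mathcal M_H)$. So, for each of the three classes $\mathcal C[w]$, it suffices to apply Proposition 1 with $n$ polynomial in $|\Phi|$ and to check that $\mathrm{cw}(\mathcal M_H)\le w(n)$.

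Let $j\ge1$, and take the sentence of Proposition 1 for $\delta=\varepsilon/2$. Since $\log^{(j)}n$ tends to infinity, there is an $n_0$ such that, for all $n\ge n_0$,
$$(\delta\log^{(j)}n)^{1/m}+\kappa\le(\varepsilon\log^{(j)}n)^{1/m}\le w(n).$$
Given a $k$-QBF $\Phi$, use $N=n=\max\{p(|\Phi|),n_0\}$.

Let $j=0$, and take the sentence for $\delta=1$. Use $N=|\Phi|$, and choose $n\ge p(N)$, polynomial in $N$, large enough that $w(n)\ge n^\varepsilon\ge N+\kappa$.

In both cases we obtain a polynomial-time reduction from the truth of $k$-QBFs to $\mathrm{Eval}(\varphi,\mathcal C[w])$. ∎

## C Proofs of Proposition 2, Theorem 2 and Corollary 1

*Proof of Proposition 2.* Let $w=\mathrm{cw}(\mathcal M)$, and convert $\mathcal M$ into a complete OBDD of width $w$. An assignment of partial instances to a set $Y$ of variables is a word of length $n$ over the fixed alphabet $\{0,1,\bot\}^Y$, read in the order of $\mathcal M$.

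We represent formulas by deterministic automata on these words, with states arranged in layers $0,\dots,n$. The width of an automaton is the largest size of a layer. We use three facts.

1. The atoms $x=y$ and $x\subseteq y$ have automata of width $2$. The atom $\mathrm{Pos}(x)$ has one of width at most $2w$: run the OBDD, and move to a rejecting sink on reading $\bot$.
2. A Boolean combination of formulas is recognized by the product automaton, whose width is the product of the widths.
3. Suppose that $\psi$ has an automaton of width $s$. Then $\exists\bar x\,\psi$ and $\forall\bar x\,\psi$ have automata of width at most $2^s$. Their state is the set of old states reachable under some choice of the letters of $\bar x$ read so far. A final set is accepting if some, respectively all, of its elements are accepting. On a given word this set can be tracked in time polynomial in $n+s$, without building the new automaton.

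Each of these automata can be built in time polynomial in $n$ and its stated width.

Write $\varphi_1=Q\bar x_q\,\theta$. Consider the atoms $\mathrm{Pos}(x)$ of $\theta$ with $x$ outside $\bar x_q$. For a truth assignment $\nu$ to these atoms, let $\chi_\nu$ say that they take the values $\nu$. Let $\theta_\nu$ be obtained by substituting these values in $\theta$. Then
$$\varphi_1\equiv\bigvee_\nu\big(\chi_\nu\wedge Q\bar x_q\,\theta_\nu\big).$$
Each $\theta_\nu$ contains at most $m$ distinct $\mathrm{Pos}$ atoms, so it has an automaton of width $O(w^m)$. The last part of fact 3 now gives the case $h=1$.

The same equivalence gives an automaton for $\varphi_1$ of width $w^{O(1)}2^{O(w^m)}\le2^{cw^m}$, for a suitable constant $c$. For $h\ge2$, repeated use of fact 3 gives an automaton for $\varphi_{h-1}$ of width at most $\exp^{(h-1)}(cw^m)$. We evaluate the outermost block of $\varphi_h$ by tracking the reachable states of this automaton. ∎

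We need one estimate. If $g\to\infty$ and $f=o(\log g)$, then $2^f=g^{o(1)}=o(g)$. Applying this $j$ times gives, for $j\ge1$,
$$f(n)=o(\log^{(j)}n)\quad\Longrightarrow\quad\exp^{(j)}f(n)=n^{o(1)}.\tag{2}$$

*Proof of Theorem 2.* Guess the values of the first $k-1$ blocks, using $O(n)$ bits for each. The remaining formula is $\varphi_{j+2}$. We have $\exp^{(j)}(cw(n)^m)=n^{o(1)}$, by (2) if $j\ge1$ and by hypothesis if $j=0$. Hence Proposition 2 evaluates $\varphi_{j+2}$ in time polynomial in $|\mathcal M|+2^{n^{o(1)}}$. ∎

*Proof of Corollary 1.* Hardness follows from Theorem 1, with $j=0$ for (a) and $j=1$ for (b). For membership, guess the first $k$ blocks.

In (a), the remaining formula $\varphi_1$ is existential or universal. Every fixed formula of this kind can be evaluated in polynomial time over decision trees and over OBDDs [1, Proposition 1].

In (b), Proposition 2 evaluates the remaining formula $\varphi_2$ in time polynomial in $|\mathcal M|+2^{O(\log n)}$. ∎

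## D Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Assume (b), and apply Proposition 2 with $h=q$. If $q=2$ and $L<\infty$, then $2^{cw(n)^m}$ is polynomial in $n$. If $q\ge3$ and $L=0$, then $\exp^{(q-1)}(cw(n)^m)=n^{o(1)}$ by (2). This proves (a).

Now assume that (a) holds and (b) fails. Let $\Phi$ be a 3-CNF with $N$ variables and no repeated clauses, viewed as a 1-QBF. Its size is polynomial in $N$. We apply Proposition 1 with $k=1$ and $j=q-2$, which gives a sentence in $\mathrm{FOIL}_{q,m}$. In both cases below, $n\ge p(|\Phi|)$ for all large $N$.

*Case $q=2$ and $L=\infty$.* Take $\delta=1$. Fix any rational $\eta>0$, and let $n=2^{\lceil\eta N\rceil}$. For large $N$,
$$\mathrm{cw}(\mathcal M_H)^m\le(N^{1/m}+\kappa)^m\le2N\le(2/\eta)\log_2n\le w(n)^m.$$
So the model belongs to $\mathcal C[w]$, and (a) decides $\Phi$ in time $n^{O(1)}=2^{O(\eta N)}$. The constant in the exponent does not depend on $\eta$, because the sentence does not. As $\eta$ is arbitrary, ETH fails.

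*Case $q\ge3$ and $L>0$.* Choose $\varepsilon>0$ such that $w(n)^m\ge\varepsilon\log^{(q-1)}n$ for all large $n$. Take $\delta=\varepsilon/4$ and $n=2^{\lceil\sqrt N\rceil}$. Since $q-2\ge1$, for large $N$ we have
$$w(n)^m\ge\varepsilon\log^{(q-2)}\sqrt N\ge\frac{\varepsilon}{2}\log^{(q-2)}N\ge\Big((\delta\log^{(q-2)}N)^{1/m}+\kappa\Big)^m.$$
Again the model belongs to $\mathcal C[w]$. Now (a) decides $\Phi$ in time $2^{O(\sqrt N)}$, so ETH fails. ∎

*Proof of Corollary 2.* For (a), write the query in some $\mathrm{FOIL}_{q,m}$ with $q\ge3$, adding dummy blocks if needed. Then
$$w(n)^m=O\big((\log^{(q)}n)^m\big)=o(\log^{(q-1)}n),$$
so the unconditional part of Theorem 3 applies. Part (b) is Theorem 1 with $m=1$ and $\varepsilon=1$. ∎
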